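# The Price of Action Constraints: A Logarithmic Margin Is Necessary and Sufficient for Efficient Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many control systems must keep every action inside a polytope, such as the set of allocations of a fixed budget. Decoupling the policy update from the projection removes the zero-gradient obstacle, but it leaves open how good a feasible policy an efficient learner can reach. We answer this question for linear systems with quadratic costs and independent, finitely supported disturbances. Call a feasible policy *κ-competitive* if it does as well as the optimal policy would under disturbances κ times larger. On instances of size $n$, we show that a decoupled update learns an $O(\log n)$-competitive policy in polynomial time, for any horizon and with zero constraint violation. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm is $o(\log n)$-competitive, even when the model is known and the feasible set is a simplex. For a fixed horizon $T$ with $T/\kappa$ large, the optimal running time is $n^{\Theta(T/\kappa)}$.

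## 1 Introduction

An operator who distributes bicycles among stations, or bandwidth among routes, must respect a budget at every step while demand arrives at random. Action-constrained reinforcement learning (RL) usually enforces such limits by projecting the output of the policy onto the feasible set.

Lin et al. (2021) observed that the projection can make the policy gradient vanish. Their Frank-Wolfe policy optimization avoids this by regressing the policy toward reference actions. They proved convergence to stationarity for tabular policies. The larger question remains: *once zero gradients are out of the way, how well can an efficient learner use a constrained resource?*

We study this question for linear dynamics and quadratic costs. The unconstrained problem is solved by the Riccati recursion, so any difficulty comes from the constraints. We measure the difficulty by the *margin* a learner needs. For example, suppose that an ideal controller can cancel all disturbances with a budget of 100 units. Can an efficient controller do the same with 200 units, or with 1000? We show that no constant multiple suffices, and that the correct multiple is logarithmic in the problem size.

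**Our Contributions.**

- **A logarithmic margin suffices.** We train a policy that is additive in the past disturbances, using a decoupled regression update. It competes with all history-dependent policies at margin $18\ln n+10$. No coverage or realizability assumption is needed.
- **A logarithmic margin is necessary.** Under the randomized Exponential Time Hypothesis, margin $o(\log n)$ is impossible in polynomial time, whatever the policy class or training rule. Every constant margin requires time $n^{\Omega(\log n/\log\log n)}$.
- **Margin divides the effective horizon.** For a fixed horizon $T$, margin $\kappa$ can be achieved in time $n^{O(\lceil T/\kappa\rceil)}$. Under the same hypothesis, this exponent is optimal up to a constant factor.

## 2 Preliminaries

We consider a system with a given initial state $s_0$ and dynamics

$$s_{t+1}=A_ts_t+B_ta_t+w_{t+1},\qquad 0\le t<T.$$

The disturbance $w_t=w_t(x_t)$ has mean zero, and the outcomes $x_1,\dots,x_T$ are independent and uniform on a finite set $\mathcal X$. A policy $\pi$ chooses $a_t$, for $0\le t\le T$, after observing $x_1,\dots,x_t$. Every action must lie in a polytope $\mathcal C$.

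The total cost is $\sum_{t=0}^T\|Q_t(s_t,a_t)\|^2$, where each $Q_t$ is a linear map. After eliminating the states and stacking the actions and disturbances, it takes the form

$$F(a,w)=\|Ma+Nw+\xi\|^2 .$$

We write $J(\pi)=\mathbb E\,F(a,w)$. An instance has *size* $n\ge2$ if the following conditions hold.

**(A1)** The dimensions, $T+1$, $|\mathcal X|$, the number of facets of $\mathcal C$, and the bit lengths of the data are at most $n$.

**(A2)** The norms $\|M\|,\|N\|,\|\xi\|,\|w_t\|$ are at most $n$. The set $\mathcal C$ lies in the ball of radius $n$ about the origin and contains some ball of radius $1/n$.

**Notations.** We use Euclidean norms for vectors, and operator norms for matrices unless marked $\|\cdot\|_F$. The projection onto $\mathcal C$ is $\Pi_{\mathcal C}$. We write $[t]=\{1,\dots,t\}$ and $y_\pm=\max\{\pm y,0\}$, and $\log$ has base two.

### 2.1 Competing With a Margin

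For $\kappa\ge1$, define

$$J^*_\kappa=\min_\pi\ \mathbb E\,F(a,\kappa w).$$

This is the optimal cost under the same constraints when the disturbances are multiplied by $\kappa$.

**Definition 1.** A randomized algorithm is *κ-competitive* if, given an instance of size $n$, it always chooses feasible actions and its expected cost on the true system is at most $J^*_\kappa+1/n$. Its running time includes training and one execution of the resulting policy.

When $s_0=0$, rescaling shows that $J^*_\kappa$ is $\kappa^2$ times the optimal cost under the true disturbances and the feasible set $\mathcal C/\kappa$. Thus, if a $1/\kappa$ fraction of the budget permits zero cost, a κ-competitive algorithm must achieve almost zero cost with the whole budget.

### 2.2 The Exponential Time Hypothesis

The randomized Exponential Time Hypothesis (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$. Call a formula *sparse* if each clause has at most three literals and each variable occurs at most three times. The hypothesis is unchanged when restricted to sparse formulas. This follows from the sparsification lemma (Impagliazzo et al., 2001) and the standard replacement of each variable by a cycle of copies.

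## 3 Decoupled Policy Optimization With a Margin

In this section, we first describe the policy class and the update, and then state the guarantee.

### 3.1 Policies and Update

Fix a degree $d\ge1$. The feature vector $\phi_t(x)$ lists the indicators $\mathbf 1\{x_S=\alpha\}$ for all $S\subseteq[t]$ with $|S|\le d$ and all $\alpha\in\mathcal X^S$. The policy computes $z_t=\theta_t\phi_t(x)$ and executes $a_t=\Pi_{\mathcal C}(z_t)$. For $d=1$, the pre-projection action is *additive*: it is a constant plus one vector for each past outcome.

**Algorithm 1: Decoupled policy optimization of degree $d$**

1. Set $\theta=0$.
2. In each of $I$ episodes:
   - Execute the current policy and compute $g=\nabla_aF(a,w)$ at the executed actions.
   - Let $e_t=(z_t-a_t)/\|z_t-a_t\|$, with $e_t=0$ if $z_t=a_t$.
   - Form the reference actions $\tilde a_t=z_t-g_t-\|g_t\|e_t$.
   - Take the regression step $\theta_t\leftarrow\theta_t-\eta\,(z_t-\tilde a_t)\phi_t(x)^\top$.
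3. Return the policy used in a uniformly random episode.

**Remark 1.** Algorithm 1 keeps the decoupling of Lin et al. (2021), since it never differentiates the projection. Its reference action comes from the constraint reduction of Cutkosky and Orabona (2018). The update at step $t$ vanishes only if $a_t$ minimizes $\langle g_t,\cdot\rangle$ over $\mathcal C$, that is, only if the Frank-Wolfe gap is zero.

### 3.2 Global Guarantee

**Theorem 1.** *With $I=48^2n^{3d+12}$ and a suitable explicit step size, Algorithm 1 runs in time $n^{O(d)}$, never violates the constraints, and is κ-competitive in each of the following cases:*

*(i) $d=1$ and $\kappa\ge18\ln n+10$;*

*(ii) $d=\lceil T/\kappa\rceil$ and $\kappa\ge1$.*

**Proof sketch.** Start with an optimal policy for the amplified disturbances. For (i), keep its mean and a $1/\kappa$ fraction of its response to each single outcome, and discard all interactions between outcomes. On the true system, the resulting actions cost at most $J^*_\kappa$. An entropy inequality shows that they leave $\mathcal C$ by only $n^{O(1)}e^{-\kappa/2}$ on average. For (ii), average the conditional expectations of the policy given random sets of at most $d$ outcomes. In both cases, the decoupled update competes with the resulting policy. Appendix A gives the details.

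**Remark 2.** The algorithm needs the gradient of the episode cost, which a known model or a differentiable simulator supplies. The lower bound below grants the learner the entire model, so it also applies to model-free RL.

## 4 A Matching Lower Bound

**Theorem 2.** *Assume rETH. There is an absolute constant $c_0>0$ for which the following hold.*

*(i) If $\kappa(n)=o(\log n)$, no polynomial-time algorithm is $\kappa(n)$-competitive.*

*(ii) For each constant $\kappa$, no κ-competitive algorithm runs in time $n^{c_0\log n/\log\log n}$.*

*(iii) For fixed $T$ and $\kappa$ with $T/\kappa\ge1/c_0$, no κ-competitive algorithm for horizon $T$ runs in time $O(n^{c_0T/\kappa})$.*

*These statements hold even when $\mathcal C=\{a\ge0:\sum_i a(i)\le1\}$, $s_0=0$, the dynamics are time-invariant, and the disturbances are i.i.d.*

The theorem follows from an unconditional reduction.

**Proposition 1.** *There is an absolute integer $c_1$ with the following property. Let $L$ be a sufficiently large integer, and let $\kappa,\ell,T$ be positive integers with*

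$$4\kappa\ell\le T\le L,\qquad \ell\le L/\log L .$$

*Let $\Psi$ be a sparse formula on at most $\ell L$ variables, and let $q\in[L^5,2L^5]$ be prime. In time $2^{O(L)}$, one can construct an instance of the form described in Theorem 2, with horizon $T$ and size $n=2^{c_1L}$, such that:*

- *if $\Psi$ is unsatisfiable, then $J^*_\kappa=0$;*
- *if $q$ does not divide the number of satisfying assignments, then $J^*_1\ge1$.*

**Proof sketch.** The controller plays the prover in the sum-check protocol (Lund et al., 1992), and the disturbances supply the challenges. The margin is a serious obstacle to this plan. By convexity, the controller can average strategies that each use the true challenge in only a $1/\kappa$ fraction of the rounds and invent the others. A single invented challenge defeats ordinary sum-check. Three devices overcome this.

- **Long rounds.** Before each disturbance, the controller commits to its answers on a whole tree of challenges. One disturbance then disposes of $L$ Boolean variables.
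- **All subsequences.** The protocol runs on every subsequence of $\ell$ rounds. It is enough that one subsequence uses only true challenges.
- **Short fingerprints.** The actions can represent only local marginals, so the controller might cheat at different rounds in different subsequences. We prevent this by tying all subsequences to a record of hash bits. A false challenge is exposed after two bits on average. The record therefore needs only $O(L)$ bits, and its full distribution fits in an action.

Appendix B contains the construction and the full proofs.

**Remark 3.** The benchmark cost is zero in the first case of Proposition 1. Hence Theorem 2 remains true if $J^*_\kappa$ is multiplied by an arbitrary factor in Definition 1.

## 5 Related Work

Earlier work falls into two groups. The first concerns training under action constraints. Pham et al. (2018) and Dalal et al. (2018) append projection layers to the policy. Lin et al. (2021) decouple the update from the projection, and Schneider and Kuhn (2026) design a radial layer with a nondegenerate Jacobian. Li et al. (2021) prove an exponential lower bound for softmax policy gradient. Theorem 2 differs from such bounds because it applies to every algorithm.

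The second group concerns multistage convex optimization. Affine decision rules are a standard tractable restriction (Ben-Tal et al., 2004; Kuhn et al., 2011). Our additive policies are affine rules in an indicator encoding of the outcomes, a form of lifting (Georghiou et al., 2015). The closest result in spirit is that of El Housni and Goyal (2021). For two-stage *robust* covering with budgeted uncertainty, they show that affine policies match the $\log n/\log\log n$ hardness of Feige et al. (2007). In our stochastic model, two stages are easy and the hardness comes from the horizon.

For stochastic programs, Dyer and Stougie (2006) prove #P-hardness for two stages, and PSPACE-hardness for many stages with decision-dependent probabilities. Shapiro and Nemirovski (2005) argue that multistage problems are hard even at moderate accuracy. Swamy and Shmoys (2012) give approximation schemes for a class of problems with a fixed number of stages. Zhang and Jaillet (2025) and Cetin et al. (2025) obtain additive error $\epsilon T$ at a cost exponential in a power of $1/\epsilon$. Our benchmark follows the resource augmentation viewpoint of Kalyanasundaram and Pruhs (2000). To our knowledge, neither side of the logarithmic threshold was known.

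Several tools in our proofs are borrowed. Lemma 2 uses entropy as in the proof of Chang's inequality by Impagliazzo et al. (2014). The local marginals form a Sherali-Adams (1990) relaxation. Stopping a hash comparison at its first disagreement is familiar from the amortized communication complexity of equality (Feder et al., 1995).

## 6 Conclusion

Under rETH, polyhedral action constraints cost polynomial-time learners a margin of exactly logarithmic order in linear-quadratic control. An additive policy with a decoupled update attains this order, and no richer architecture improves it in the worst case. The hard instances use disturbances that arrive at one random coordinate at a time. Whether Gaussian disturbances permit a smaller margin in polynomial time remains open, as does the full trade-off between time and margin for long horizons.

## Appendix A: Proof of Theorem 1

### A.1 A Low-Degree Comparator

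Let $u(x)=(u_0,\dots,u_T)$ be a deterministic policy attaining $J^*_\kappa$. One exists by compactness, since randomization cannot help. In case (i), define

$$\mathcal Mf=\mathbb Ef+\frac1\kappa\sum_{i=1}^T\big(\mathbb E[f\mid x_i]-\mathbb Ef\big).\tag{1}$$

In case (ii), let $S$ be a uniformly random $d$-subset of $[T]$ with probability $T/(\kappa d)$, and empty otherwise. Each index then belongs to $S$ with probability $1/\kappa$. Define

$$\mathcal Mf=\mathbb E_S\,\mathbb E[f\mid x_S].\tag{2}$$

In both cases, put $z^*=\mathcal Mu$.

**Lemma 1.** *We have $\mathbb EF(z^*,w)\le J^*_\kappa$. Moreover, $z_t^*=\theta_t^*\phi_t(x)$ for some $\theta^*$ with $\|\theta^*\|_F\le2n^{d+3/2}$.*

**Proof.** The operator $\mathcal M$ is a contraction on $L^2$. This follows from orthogonality for (1), and from Jensen's inequality for (2). It fixes constants. It also maps $\kappa w$ to $w$, because each $w_t$ is a centered function of $x_t$. Therefore

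$$Mz^*+Nw+\xi=\mathcal M(Mu+\kappa Nw+\xi),$$

which proves the first claim.

By independence, $\mathbb E[u_t\mid x_S]$ depends only on $x_{S\cap[t]}$. So (1) and (2) express $z_t^*$ in the features $\phi_t$, with coefficient vectors of norm at most $2n$. There are at most $n$ time steps, and each has at most $(1+Tn)^d\le n^{2d}$ features. ∎

In case (ii), convexity gives $z_t^*\in\mathcal C$. The operator (1) need not preserve nonnegativity, but it almost does, uniformly in $T$.

**Lemma 2.** *For the operator (1) and any $f$ with values in $[0,1]$, we have $\mathbb E(\mathcal Mf)_-^2\le e^{-\kappa}$.*

**Proof.** We may assume that $\mu=\mathbb Ef>0$. Put $f_i=\mathbb E[f\mid x_i]/\mu$, so that $f_i\ge0$ and $\mathbb Ef_i=1$. For $y\ge0$,

$$e^{1-y}+y-2\le y\ln y-y+1 .$$

Indeed, both sides and their first derivatives vanish at $y=1$, and the second derivatives satisfy $e^{1-y}\le1/y$. Taking expectations at $y=f_i$ gives

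$$\mathbb Ee^{1-f_i}\le1+\mathbb E[f_i\ln f_i]\le\exp\mathbb E[f_i\ln f_i].$$

The $f_i$ are the marginal densities of $f/\mu$. Relative entropy with respect to a product measure is superadditive, so

$$\sum_i\mathbb E[f_i\ln f_i]\le\mathbb E[(f/\mu)\ln(f/\mu)]\le\ln(1/\mu).$$

The $f_i$ are independent. Hence $Z=\sum_i(1-f_i)$ satisfies $\mathbb Ee^Z\le1/\mu$. Since $\mathcal Mf=\mu(1-Z/\kappa)$ and $y_+^2\le e^y$,

$$\mathbb E(\mathcal Mf)_-^2=\frac{\mu^2}{\kappa^2}\,\mathbb E(Z-\kappa)_+^2\le\mu^2e^{-\kappa}\,\mathbb Ee^Z\le e^{-\kappa}.\qquad∎$$

**Lemma 3.** *Let $\bar a_t=\Pi_{\mathcal C}(z_t^*)$. In case (i), $\mathbb E\|z^*-\bar a\|\le4n^4e^{-\kappa/2}$.*

**Proof.** Write the facets as $\langle\nu_j,a\rangle\le b_j$, with unit normals $\nu_j$. The function $(b_j-\langle\nu_j,u_t\rangle)/(2n)$ takes values in $[0,1]$. By Lemma 2, the largest violation $\zeta_t=\max_j(\langle\nu_j,z^*_t\rangle-b_j)_+$ satisfies $\mathbb E\zeta_t^2\le4n^3e^{-\kappa}$.

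Let $a^\circ$ be the center of a ball of radius $1/n$ in $\mathcal C$. The point $a'=(z_t^*+n\zeta_ta^\circ)/(1+n\zeta_t)$ satisfies every facet inequality, and

$$\|z_t^*-a'\|=n\zeta_t\|a'-a^\circ\|\le2n^2\zeta_t .$$

Summing over $t$ gives $\mathbb E\|z^*-\bar a\|^2\le16n^8e^{-\kappa}$. ∎

### A.2 Convergence of the Decoupled Update

At feasible actions, (A2) gives $F\le9n^5$ and $\|\nabla_aF\|\le\Lambda:=6n^{7/2}$. Put $\tilde g_t=g_t+\|g_t\|e_t$, so that $\|\tilde g\|\le2\Lambda$.

The projection inequality $\langle e_t,a_t-\bar a_t\rangle\ge0$ implies $\langle e_t,z_t-\bar a_t\rangle\ge\|z_t-a_t\|$. Consequently,

$$\langle\tilde g_t,z_t-\bar a_t\rangle\ge\langle g_t,z_t-\bar a_t\rangle+\|g_t\|\|z_t-a_t\|\ge\langle g_t,a_t-\bar a_t\rangle .$$

Using the convexity of $F$ first at $a$ and then at $\bar a$, we obtain

$$F(a,w)\le F(\bar a,w)+\langle\tilde g,z-\bar a\rangle\le F(z^*,w)+\langle\tilde g,z-z^*\rangle+3\Lambda\|z^*-\bar a\|.\tag{3}$$

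The update direction $\Gamma=(\tilde g_t\phi_t^\top)_t$ satisfies $\langle\Gamma,\theta-\theta^*\rangle=\langle\tilde g,z-z^*\rangle$. Since $\|\phi_t\|^2\le n^d$, it also satisfies $\|\Gamma\|_F\le2\Lambda n^{d/2}$. Choose

$$\eta=\frac{2n^{d+3/2}}{2\Lambda n^{d/2}\sqrt I}.$$

Expanding $\|\theta-\eta\Gamma-\theta^*\|_F^2$ and summing over the episodes gives

$$\frac1I\sum_{\text{episodes}}\langle\tilde g,z-z^*\rangle\le\frac{\|\theta^*\|_F^2}{2\eta I}+2\eta\Lambda^2n^d\le\frac{24n^{3d/2+5}}{\sqrt I}=\frac1{2n}.$$

The last term of (3) vanishes in case (ii). In case (i), its expectation is at most $72n^8e^{-\kappa/2}\le1/(2n)$. Each episode uses fresh outcomes, so averaging (3) and applying Lemma 1 bounds the expected cost of the returned policy by $J^*_\kappa+1/n$.

Each episode takes $n^{O(d)}$ arithmetic operations and $T+1$ projections, which are convex quadratic programs. Rounding the updates to $O(d\log n)$ bits has a negligible effect. ∎

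## Appendix B: Proofs of Proposition 1 and Theorem 2

### B.1 The Construction

**Arithmetization.** Let $\mathbb F=\mathbb F_q$, and put

$$\lambda=\lfloor\tfrac12\log L\rfloor,\qquad m=\lceil L/\lambda\rceil,\qquad c=\lceil\log q\rceil,\qquad D=3\lambda2^\lambda .$$

For large $L$, we have $m,D\le L$, and each of $mc$, $Dc$ and $\ell c$ is $O(L)$.

Pad $\Psi$ with unused variables until it has $\ell m\lambda$ of them. This multiplies the number of satisfying assignments by a power of two, so it does not affect divisibility by $q$. Encode each group of $\lambda$ variables by a *digit* in $\mathcal H=\{0,\dots,2^\lambda-1\}\subset\mathbb F$.

By interpolation, each literal is a polynomial of degree below $2^\lambda$ in one digit. The clauses become polynomials $\psi_j=1-\prod(1-\text{literal})$, for $1\le j\le k$, where $k\le3L^2$. Each depends on at most three digits, and their product has degree at most $D$ in every digit. For $\sigma\in\mathbb F^i$ with $i\le\ell m$, define

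$$\Phi(\sigma)=\sum_{\rho\in\mathcal H^{\ell m-i}}\ \prod_{j=1}^k\psi_j(\sigma,\rho).$$

Then $\Phi(\emptyset)$ is the number of satisfying assignments modulo $q$. For $i<\ell m$, the function $\Phi(\sigma,\cdot)$ is a polynomial of degree at most $D$ whose sum over $\mathcal H$ is $\Phi(\sigma)$.

**Disturbances.** The outcome $x_t=(r_t,\varepsilon_t)$ is uniform on $\mathbb F^m\times\{\pm1\}$. The vector $w_t$ is indexed by $\mathbb F^m$. It equals $\varepsilon_t/\kappa$ at coordinate $r_t$ and zero elsewhere. For $S\subseteq[T]$, let $r_S$ be the concatenation of $(r_t)_{t\in S}$ in time order.

**Hash functions.** Embed $\mathbb F^m$ as a subset of $\mathrm{GF}(2^{mc})$. For a key $y\in\mathrm{GF}(2^{mc})$, let $h_y(r)$ be the first $c$ bits of the product $yr$. If $r\ne r'$ and $y$ is uniform, then $h_y(r)\oplus h_y(r')$ is uniform on $\{0,1\}^c$.

**The test tree.** We define a fixed binary tree whose internal nodes carry queries $(t,j)$, meaning "is hash bit $j$ of round $t$ right?" The root has query $(1,1)$. After query $(t,j)$:

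- the answer *wrong* rejects round $t$ and leads to $(t+1,1)$;
- the answer *right* leads to $(t,j+1)$ if $j<c$;
- the answer *right* certifies round $t$ and leads to $(t+1,1)$ if $j=c$.

A path ends in a *success leaf* once $\ell$ rounds are certified. Failing that, it ends in a *short leaf* once all $T$ rounds are decided. Failing both, it ends in an *overflow leaf* at depth $4T+\ell c$. The tree has $2^{O(L)}$ nodes. Let $S(\omega)$ be the set of rounds certified on the path to node $\omega$.

**Registers.** A register is a formal variable with a finite alphabet, a time, and an *honest value* determined by the outcomes up to that time. In the following list, $S\subseteq[T]$ and $\max\emptyset=0$.

| Register | Indices | Time | Honest value |
|---|---|---|---|
| $X_t$, with first component $R_t$ | $t\in[T]$ | $t$ | $x_t$ |
| $U_S$ | $\lvert S\rvert\le\ell$ | $\max S$ | $\Phi(r_S)$ |
| $U_{S,\sigma}$ | $\lvert S\rvert<\ell$, $\sigma\in\mathbb F^i$, $1\le i\le m$ | $\max S$ | $\Phi(r_S,\sigma)$ |
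| $P_{S,\sigma}$ | $\lvert S\rvert<\ell$, $\sigma\in\mathbb F^i$, $0\le i<m$ | $\max S$ | $\Phi(r_S,\sigma,\cdot)$ |
| $V_{S,j}$ | $\lvert S\rvert=\ell$, $1\le j\le k$ | $\max S$ | $\prod_{i>j}\psi_i(r_S)$ |
| $W_{y,\omega}$ | key $y$, node $\omega$ | last round queried before $\omega$ (0 at the root) | bit $j$ of $h_y(r_t)$, for each query $(t,j)$ before $\omega$ |

The $U$ and $V$ registers take values in $\mathbb F$. The $P$ registers hold polynomials of degree at most $D$, and the $W$ registers hold bit strings. We set $U_{S,\emptyset}=U_S$ and $V_{S,0}=U_S$. There are $2^{O(L)}$ registers, each with an alphabet of size $2^{O(L)}$.

**Rules.** Each instance of the following rules involves at most five registers.

**(R1)** $U_\emptyset=0$; $\ \sum_{\rho\in\mathcal H}P_{S,\sigma}(\rho)=U_{S,\sigma}$; and $U_{S,\sigma\rho}=P_{S,\sigma}(\rho)$ for $\rho\in\mathbb F$.

**(R2)** For $|S|<\ell$, $t>\max S$ and $r\in\mathbb F^m$: if $R_t=r$, then $U_{S\cup\{t\}}=U_{S,r}$.

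**(R3)** $V_{S,j-1}=\psi_j(R_S)V_{S,j}$, and $V_{S,k}=1$. Here $\psi_j(R_S)$ reads at most three $X$ registers.

**(R4)** Entry $(t,j)$ of $W_{y,\omega}$ equals bit $j$ of $h_y(R_t)$. Any two $W$ registers with the same key agree on the entries they share.

**The control instance.** Let $I$ be a set of at most six registers. An assignment to $I$ is *legal* if it satisfies every rule whose registers all lie in $I$. The *table* $p_I$ assigns a nonnegative number to each legal assignment. Its time is the latest time of a register in $I$, or 0 if $I$ is empty.

An action has one coordinate for each pair $(I,\alpha)$ with $\alpha$ legal, and $\mathcal C$ is the simplex of Theorem 2. Let $K_t$ be the number of tables of time $t$. These tables are read from $a_t$ by setting $p_I(\alpha)=K_t\,a_t(I,\alpha)$. Consider the homogeneous linear equations

$$\text{the marginal of }p_I\text{ on }I'\text{ equals }p_{I'}\qquad(I'\subset I),\tag{4}$$

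$$p_{\{X_t\}}(r,+1)-p_{\{X_t\}}(r,-1)=w_t(r)\qquad(t\in[T],\ r\in\mathbb F^m).\tag{5}$$

The state consists of two delay lines, initially zero, that store the last $T$ actions and the last $T$ disturbances. These dynamics are linear and time-invariant. The only cost is incurred at time $T$. It is the sum of the squared residuals of (4) and (5), multiplied by a weight $2^{O(L)}$ chosen below. The instance can be built in time $2^{O(L)}$, and it satisfies (A1) and (A2) with $n=2^{c_1L}$ for an absolute $c_1$.

### B.2 Unsatisfiable Formulas

Here $\Phi(\emptyset)=0$, so the honest values satisfy all the rules. Let every table be the unit mass at the honest assignment. Then $a_t$ depends only on $x_1,\dots,x_t$, and its coordinates sum to one. Equations (4) hold, and equations (5) hold with $\kappa w_t$ in place of $w_t$. Thus $J^*_\kappa=0$.

### B.3 Formulas With a Nonzero Count

Assume $\Phi(\emptyset)\ne0$, and fix a deterministic policy for the true system. Every table of time $t$ is a function of $x_1,\dots,x_t$. Let $\Delta$ be the sum of the absolute residuals of (4) and (5). We will prove that

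$$\frac1{8\kappa}\le2^{O(L)}\,\mathbb E\Delta.\tag{6}$$

Draw a uniform key $y$, independently of the outcomes. It is used only in the analysis, and $\mathbb E$ averages over both $x$ and $y$. A register or entry is *right* if it equals its honest value, and *wrong* otherwise. For an event $A$ concerning at most six registers, let $\tilde P[A]$ be its mass in the table of those registers.

**Local reasoning.** A *local comparison* is a linear inequality among indicators of events that involve at most six registers in total, and that holds at every legal assignment. Summing it against their common nonnegative table and using (4) transfers it to $\tilde P$, with an error of at most $\Delta$ per event.

The simplex constraint forces some table of time 0 to have mass at most one. By (4), every table then has mass at most $1+2\Delta$. By (5), the event $G_t=\{R_t=r_t\}$ satisfies $\tilde P[G_t]\ge1/\kappa-\Delta$. We omit multiples of $\Delta$ in Steps 1–4 and the two facts preceding them, and restore these terms in Step 5.

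Let $E_\omega$ be the event that the pattern of right and wrong entries of $W_{y,\omega}$ equals the sequence of answers leading to $\omega$. By (R4), the event at an internal node is the disjoint union of the events at its two children. This comparison uses three registers. Iterating it shows that, for any event $A$ on at most three registers,

$$\tilde P[E_\omega\wedge A]=\sum_{\text{leaves }\omega'\text{ below }\omega}\tilde P[E_{\omega'}\wedge A].\tag{7}$$

The event at the root always holds. In particular, the numbers $\tilde P[E_\omega]$ sum to at most one over any antichain of nodes.

We also use, for any registers $Y_0,\dots,Y_b$,

$$\tilde P[E_\omega,\ Y_0\text{ wrong},\ Y_b\text{ right}]\le\sum_{i=1}^b\tilde P[E_\omega,\ Y_{i-1}\text{ wrong},\ Y_i\text{ right}].\tag{8}$$

This follows by induction, using local comparisons on $W_{y,\omega},Y_0,Y_{i-1},Y_i$.

**Step 1: Success leaves carry substantial mass.** Let $H_t$ be the first position at which $h_y(R_t)$ and $h_y(r_t)$ differ, with $H_t=0$ if they agree. For every value of $R_t$, the average of $H_t$ over $y$ is at most 2.

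Let $j_t(\omega)$ be the number of queries spent on round $t$ if that round is rejected on the path to $\omega$, and zero otherwise. When $j_t(\omega)>0$, rule (R4) shows that $E_\omega$ implies $H_t=j_t(\omega)$. By (7), for all $t,\tau\in[T]$,

$$\mathbb E\sum_{\text{leaves }\omega}j_t(\omega)\tilde P[E_\omega\wedge G_\tau]\le\mathbb E\sum_{j=1}^cj\,\tilde P[G_\tau,\ H_t=j]\le2\,\mathbb E\tilde P[G_\tau].$$

The last inequality holds because the table of $\{X_t,X_\tau\}$ does not depend on $y$.

On the path to an overflow leaf, the certified rounds and any unfinished round use at most $\ell c$ queries. Hence $\sum_tj_t(\omega)\ge4T$ at such a leaf. Summing the last display over $t$ gives

$$\mathbb E\sum_{\text{overflow }\omega}\tilde P[E_\omega\wedge G_\tau]\le\tfrac12\,\mathbb E\tilde P[G_\tau].$$

By (7), the short and success leaves therefore carry expected $G_\tau$-mass at least $1/(2\kappa)$.

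At a short leaf, $E_\omega\wedge G_\tau$ is impossible unless $\tau\in S(\omega)$, and $|S(\omega)|<\ell$. Put $\Sigma=\sum_{\text{success }\omega}\tilde P[E_\omega]$. Summing over $\tau$ yields $T/(2\kappa)\le\ell+T\,\mathbb E\Sigma$. Since $T\ge4\kappa\ell$,

$$\mathbb E\Sigma\ge\frac1{4\kappa}.\tag{9}$$

**Step 2: Certified challenges are almost always right.** Define

$$\Upsilon=\sum_{\text{leaves }\omega}\ \sum_{t\in S(\omega)}\tilde P[E_\omega,\ R_t\ne r_t].$$

If $t\in S(\omega)$, then $E_\omega$ implies $H_t=0$. So (7) gives $\Upsilon\le\sum_t\tilde P[R_t\ne r_t,\ H_t=0]$. Averaging over $y$, we get

$$\mathbb E\Upsilon\le T2^{-c}\le T/q.\tag{10}$$

**Step 3: A true challenge rarely repairs a wrong claim.** Let $\omega$ be an internal node with query $(t,1)$, and put $S=S(\omega)\subseteq[t-1]$. Define the event

$$\mathrm{Esc}_\omega=\{U_S\text{ wrong},\ U_{S,r_t}\text{ right}\}.$$

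Let $\sigma_i$ be the first $i$ digits of $r_t$, and apply (8) to $U_{S,\sigma_0},\dots,U_{S,\sigma_m}$. Suppose that $U_{S,\sigma_{i-1}}$ is wrong and $U_{S,\sigma_i}$ is right. By (R1), the polynomial $P_{S,\sigma_{i-1}}$ then differs from its honest value, but agrees with it at the $i$-th digit of $r_t$.

Condition on $y$, $x_1,\dots,x_{t-1}$ and $\sigma_{i-1}$. This fixes the event $E_\omega$ and the honest polynomial. It also fixes the table of $\{W_{y,\omega},P_{S,\sigma_{i-1}}\}$, whose time is at most $t-1$. The $i$-th digit remains uniform, and two distinct polynomials of degree at most $D$ agree at no more than $D$ points. Hence

$$\mathbb E\tilde P[E_\omega\wedge\mathrm{Esc}_\omega]\le\frac{mD}q\,\mathbb E\tilde P[E_\omega].$$

For each $t$, the nodes with query $(t,1)$ form an antichain. Therefore

$$\mathbb E\sum_{t=1}^T\ \sum_{\omega\text{ with query }(t,1)}\tilde P[E_\omega\wedge\mathrm{Esc}_\omega]\le\frac{TmD}q.\tag{11}$$

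**Step 4: Success leaves carry little mass.** Fix a success leaf $\omega$, with certified rounds $t_1<\dots<t_\ell$. Put $S_i=\{t_1,\dots,t_i\}$, and let $\omega_i$ be the ancestor of $\omega$ with query $(t_i,1)$. Then $S(\omega_i)=S_{i-1}$. Apply (8) to the chain

$$U_{S_0},\dots,U_{S_\ell},\ V_{S_\ell,1},\dots,V_{S_\ell,k}.$$

The first register is always wrong by (R1), and the last is always right by (R3). So the left side of (8) equals $\tilde P[E_\omega]$. There are two kinds of terms on the right.

- By (R2), a change from wrong to right at $U_{S_i}$ implies either $R_{t_i}\ne r_{t_i}$ or $\mathrm{Esc}_{\omega_i}$.
- By (R3), such a change at $V_{S_\ell,j}$ implies that one of the challenges read by $\psi_j$ is wrong.

These comparisons use at most six registers, including $W_{y,\omega}$. Thus

$$\tilde P[E_\omega]\le(k+1)\sum_{t\in S(\omega)}\tilde P[E_\omega,\ R_t\ne r_t]+\sum_{i=1}^\ell\tilde P[E_\omega\wedge\mathrm{Esc}_{\omega_i}].$$

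Sum over the success leaves, and group the final terms by the ancestor $\omega_i$. By (7), (10) and (11),

$$\mathbb E\Sigma\le\frac{(k+1)T+TmD}q\le\frac5{L^2}\le\frac1{8\kappa},\tag{12}$$

where the last inequality uses $\kappa\le L/4$ and $L\ge10$.

**Step 5: Restoring the residuals.** For each $(x,y)$, the argument invokes (7), (8), the rules and the mass bounds $L^{O(1)}$ times per tree node. Each use of (7) consists of at most one local comparison per node, and each use of (8) consists of $L^{O(1)}$ comparisons. All multipliers are at most $L^{O(1)}$, and the tree has $2^{O(L)}$ nodes. The terms omitted from (9) and (12) therefore total at most $2^{O(L)}\mathbb E\Delta$. Subtracting (12) from (9) proves (6).

Since there are $2^{O(L)}$ equations, (6) and the Cauchy-Schwarz inequality show that the expected sum of squared residuals is at least $2^{-O(L)}$. The constant is absolute and does not depend on the policy. A cost weight of $2^{O(L)}$ thus gives $J_1^*\ge1$. This completes the proof of Proposition 1. ∎

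### B.4 Proof of Theorem 2

Suppose that a κ-competitive algorithm runs in time $\tau(n)$. Let $\Psi$ be a sparse formula on $v$ variables. Choose parameters for Proposition 1 with $\ell L\ge v$ and an integer margin $\kappa'\ge\kappa(n)$. Build the instance for every prime $q\in[L^5,2L^5]$.

If $\Psi$ is unsatisfiable, then $J^*_{\kappa'}=0$ in every instance. Scaling the actions by $\kappa/\kappa'$ shows that $J^*_\kappa=0$, so the algorithm has expected cost at most $1/n$.

If $\Psi$ is satisfiable, its number of satisfying assignments has at most $L^2$ prime factors. For large $L$, the interval contains more primes than this. On some instance, the algorithm therefore has expected cost at least one.

Costs lie in $[0,9n^5]$, so $n^{O(1)}$ independent simulations distinguish the two cases with bounded error. We can thus decide $\Psi$ in time $\tau(n)n^{O(1)}$, where $n=2^{c_1L}$. It remains to choose the parameters, which are admissible in each case once $v$ is large.

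**(i)** Suppose $\tau(n)=n^C$. Fix a large constant $\ell$, and take $L=T=\lceil v/\ell\rceil$ and $\kappa'=\lfloor L/(4\ell)\rfloor$. Since $\kappa(n)=o(L)$, we eventually have $\kappa'\ge\kappa(n)$. The running time is $2^{O((C+1)v/\ell)}$, which contradicts rETH when $\ell$ is large enough.

**(ii)** Take the least admissible $L$ with $L\lfloor L/\log L\rfloor\ge v$. Put $\ell=\lfloor L/\log L\rfloor$, $T=L$ and $\kappa'=\lceil\kappa\rceil$. Then $L^2/\log L=O(v)$, and the running time is $2^{O(c_0v)+o(v)}$.

**(iii)** Take $\kappa'=\lceil\kappa\rceil$, $\ell=\lfloor T/(4\kappa')\rfloor$ and $L=\lceil v/\ell\rceil$. For small $c_0$, we have $\ell=\Theta(T/\kappa)$ and $1/\ell=O(c_0)$. The running time is $2^{O(c_0v)}$.

The implied constants in the exponents of (ii) and (iii) are absolute. A sufficiently small $c_0$ therefore contradicts rETH in both cases. ∎
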